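# Learnability and Localizability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which classes of classifiers on $\mathbb R^d$ can be learned, uniformly over distributions, by a method that is shown only the $k$ nearest neighbors of the point it must classify. The answer is given by a new parameter $Z$, the zoom dimension, which lies between the VC dimension (less one) and the Littlestone dimension. Without noise, $\Theta_d(Z/\varepsilon)$ neighbors are necessary and sufficient for error $\varepsilon$. Half-planes have infinite zoom dimension, so every method that discards the farther half of the sample has constant error on some linearly separable problem in the plane, however large the sample. Under arbitrary noise, finiteness of $Z$ is again necessary and sufficient for competing with the best member of the class. The excess error is then at most of order $k^{-1/3}$, up to a logarithm, and the exponent $1/3$ is optimal even for the two constant classifiers.

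**Keywords:** local learning, nearest neighbors, PAC learning, online learning, classification

## 1. Introduction

Suppose that we receive an i.i.d. sample $S_n$ of labeled points and must guess the label of a new point $x$. A *local* method retrieves the $k$ examples nearest to $x$, discards the others, and learns from what remains. The $k$-nearest-neighbor rule takes a majority vote, but one may instead train a linear classifier (Bottou and Vapnik, 1992), a support vector machine (Zhang et al., 2006) or a language model (Hardt and Sun, 2024). We ask what is lost by discarding the distant examples when the computation on the nearby ones is unrestricted.

Zakai and Ritov (2009) gave an asymptotic answer. Every consistent method, however global its definition, agrees in the limit with a smoothed local version of itself. In their theorem both the size of the neighborhood and the smoothing depend on the unknown distribution. It therefore does not say how many examples must be kept, or whether the distribution-free guarantees of methods such as support vector machines can survive localization.

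One might expect that they always do. If the labels come from a class $H$ of finite VC dimension, then $k$ examples should suffice for error of order $1/k$. But this reasoning applies to a typical point of the neighborhood, whereas we must predict at its center. We will see that the expectation is false already for half-planes, and we will find the condition that replaces finite VC dimension.

Consider an adversary who presents points to be classified, and who may react to earlier labels only by moving more than twice as far from a fixed center. The number of labels that this adversary can keep undetermined is the *zoom dimension* $Z(H)$. Our main result is

$$\textbf{Learnability from nearest neighbors}\quad\Longleftrightarrow\quad Z(H)<\infty .$$

Without noise, the best worst-case error lies between $\min\{Z(H),n-k\}/(16n)$ and $3\cdot 7^dZ(H)/k$. An exponential dependence on $d$ is unavoidable even when $H$ has two members. This gives a precise form to a concern raised by Zakai and Ritov, that locality may bring with it a curse of dimensionality.

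The equivalence continues to hold with no assumption on the distribution. For every class of finite zoom dimension we construct a local method that competes with the best member of $H$, and also with classifiers that belong to $H$ only locally. Its excess error is about $k^{-1/3}$, and we prove that the familiar rate $k^{-1/2}$ cannot be reached.

Earlier guarantees for local learning are of other kinds. Stone (1977) and Hable (2013) prove universal consistency, which is asymptotic for each distribution. Basu et al. (2022) and Banerjee and Sarkar (2026) give finite-sample bounds for local empirical risk minimization under Lipschitz, margin or Hölder conditions. Backurs et al. (2020) limit the number of labels read for each prediction, but give the learner the whole unlabeled sample. On the negative side, Zakai and Ritov (2008) argue that strict forms of locality limit performance, and the nearest neighbor vote can be inconsistent in infinite dimension (Cérou and Guyader, 2006; Pestov, 2025). We know of no earlier characterization of the classes learnable from a neighborhood.

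Our proofs draw on several known ideas. The zoom dimension is modeled on the trees of Littlestone (1988) and the trees of shattered sets of Bousquet et al. (2021). It is also related to transductive online learning (Ben-David et al., 1997; Hanneke et al., 2023). The upper bounds use Stone's cones, the one-inclusion graph of Haussler et al. (1994), the experts of Ben-David et al. (2009), and randomly shifted dyadic grids (Nazarov et al., 2003; Har-Peled, 2011). The lower bounds fill a neighborhood with a heavy atom or cluster, a device that goes back to Preiss and is used in the infinite-dimensional examples above.

Section 2 fixes notation, and Section 3 defines uniform localizability. Section 4 introduces the zoom dimension. Section 5 contains the main result, and Section 6 extends it to arbitrary distributions. Section 7 lists what remains open. The longer proofs are in the appendices.

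## 2. Preliminaries

Let $X\subseteq\mathbb R^d$ be a Borel set with the Euclidean distance, and let $H$ be a nonempty class of functions $X\to\{-1,+1\}$. A *learning method* maps a finite multiset $S$ of labeled points and a point $x$ to a number $f(S,x)\in[-1,1]$. We interpret this as guessing $+1$ with probability $(1+f(S,x))/2$. For a distribution $P$ on $X\times\{-1,+1\}$, the errors of a method $f$ and of a fixed classifier $g$ are

$$L_n(f)=\tfrac12E|f(S_n,x)-y|,\qquad L(g)=P(g(x)\ne y).$$

As in Zakai and Ritov (2009), two methods are compared by

$$D_n(f,f')=E|f(S_n,x)-f'(S_n,x)|.$$

We write $\mathbb P_H$ for the set of distributions under which $y=h(x)$ almost surely for some $h\in H$. The symbol $C_d$ denotes constants depending only on $d$.

For measurability we assume that $H=\{h_\theta\}$, with $\theta$ in a Polish space and $(\theta,x)\mapsto h_\theta(x)$ Borel. The conditions tested by our methods assert the existence of finitely many points and parameters satisfying Borel relations. They define analytic sets, so the methods are universally measurable.

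For $V\subseteq H$ and a finite set $T$, let $V|_T$ be the set of labelings of $T$ by members of $V$. For $\sigma\in V|_T$, let $V_\sigma$ be the set of members of $V$ that agree with $\sigma$. We say that $V$ *shatters* $T$ if every labeling occurs, and $\mathrm{VC}(V)$ is the largest size of a shattered set. The Littlestone dimension $\mathrm{LD}(H)$ is the largest depth of a complete binary decision tree, with a point of $X$ at each internal node, all of whose branches are consistent with members of $H$.

We use two standard results.

* **Sauer's lemma** (Sauer, 1972). A set of labelings of $T$ with VC dimension at most $t$ has no more members than $T$ has subsets of size at most $t$.
* **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Given at most $e^\Lambda$ experts and a horizon $m$, there is a sequential forecaster with the following property. For every label sequence and at every time up to $m$, its cumulative loss $\sum\frac12|p_i-y_i|$ exceeds that of each expert by at most $\sqrt{m\Lambda/2}$.

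## 3. Uniform Local Behavior

For $1\le k\le n$, let $r_k(x)$ be the distance from $x$ to its $k$th nearest point in $S_n$, counting multiplicity. The **local training set** $S_n[x,k]$ consists of the examples at distance at most $r_k(x)$ from $x$. The **localization** of $f$ is

$$f|_k(S_n,x)=f(S_n[x,k],x).$$

We measure a neighborhood by the number of examples it holds, because a prescribed radius need not discard anything: the entire distribution may lie inside one small ball. Call a sequence $k_n\le n$ *admissible* if $k_n\to\infty$ and $\limsup k_n/n<1$. Both $k_n\approx\log n$ and $k_n\approx0.99n$ are admissible.

**Definition 1** *A method $f$ is **uniformly consistent** on $\mathbb P_H$ if $\sup_{P\in\mathbb P_H}L_n(f)\to0$. It is **uniformly localizable** on $\mathbb P_H$ along $\{k_n\}$ if $\sup_{P\in\mathbb P_H}D_n(f|_{k_n},f)\to0$.*

The set $\mathbb P_H$ is closed under conditioning on balls, so it is a localizable set in the sense of Zakai and Ritov. On such sets consistency implies their form of localizability, one distribution at a time. The uniform statement fails, and changing the method does not help.

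**Proposition 2** *For every method $f$ and all $1\le k\le n$, there is a linearly separable distribution on the unit square with*

$$L_n(f|_k)\ge\frac1{16}\Big(1-\frac kn\Big).$$

With the whole sample, error $O(1/n)$ is attainable on all these distributions (Haussler et al., 1994). Proposition 2 follows from Proposition 4 and Theorem 6 below. In all our lower bounds the method may depend on $n$ and $k$.

## 4. The Zoom Dimension

Fix a center $z\in X$, and for a nonempty finite set $T$ put $\rho_T=2\max_{t\in T}\|t-z\|$. We define a game whose state is a pair $(V,\rho)$, where $\emptyset\ne V\subseteq H$ and $\rho\ge0$. In each round:

1. The adversary names a nonempty finite set $T\subseteq X$ that is shattered by $V$ and satisfies $\|t-z\|>\rho$ for all $t\in T$.
2. The opponent chooses a labeling $\sigma$ of $T$, and the state becomes $(V_\sigma,\rho_T)$.

Let $Z_z(V,\rho)$ be the supremum of the integers $M$ such that the adversary can name at least $M$ points in total, whatever the opponent does. Let $H_{z,b}=\{h\in H:h(z)=b\}$.

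**Definition 3** *The **zoom dimension** of $H$ is $Z(H)=\sup Z_z(H_{z,b},0)$, where the supremum is over all $z\in X$ and $b=\pm1$ with $H_{z,b}\neq\emptyset$.*

The adversary may take one point of a shattered set as the center and name the others at once. Conversely, a strategy in the game unfolds into a decision tree. Hence

$$\mathrm{VC}(H)-1\le Z(H)\le \mathrm{LD}(H).\tag{1}$$

Unlike these two dimensions, $Z(H)$ depends on the geometry of $X$.

**Proposition 4**

1. *If $d=1$ and every $h\in H$ changes sign at most $s$ times, then $Z(H)\le s$.*
2. *Let $d\ge2$, let $O\subseteq X$ be an open ball, and let $\phi:\mathbb R^{d-1}\to\mathbb R$ be a continuous function whose graph meets $O$. Suppose that for all small $\theta>0$ some $h_\theta\in H$ is positive on $O$ exactly where $x_d\ge\phi(x_1,\dots,x_{d-1})+\theta$. Then $Z(H)=\infty$.*
3. *Thresholds on the first coordinate of $X=\{0,\dots,2^\beta\}^2$ have $Z(H)\ge\lfloor\beta/3\rfloor$.*

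**Proof** For part 1, the opponent makes the labels alternate along each half-line from $z$, starting from $b$. Every named point then forces another sign change.

For part 2, take $z\in O$ on the graph, so that $h_\theta(z)=-1$. Given $M$, continuity provides points $p_1,\dots,p_M\in O\setminus\{z\}$ on the graph with $\|p_{j+1}-z\|>3\|p_j-z\|$. The adversary runs a bisection search for $\theta$ in $(0,\eta)$. In round $j$ it names $p_j+\theta_je_d$, where $\theta_j$ is the current midpoint and $e_d$ is the last coordinate vector. For small $\eta$ all these moves are legal.

For part 3, take $z=0$ and $M=\lfloor\beta/3\rfloor$. Search for the threshold in $\{1,\dots,2^M\}$ by bisection, using second coordinate $3^j2^M$ in round $j$. ∎

Part 2 covers half-spaces, balls, boxes and every larger class. Part 3 shows that at finite precision the obstruction grows linearly with the number of bits.

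We next describe what a finite zoom dimension provides. Say that nonempty finite sets $T_1,T_2,\ldots\subseteq X$ **zoom out from** $z$ if $z\notin T_1$ and every point of $T_{j+1}$ is at distance more than $\rho_{T_j}$ from $z$. These sets need not be shattered.

**Lemma 5** *Let $Z=Z(H)<\infty$. There are a guessing rule and a family of experts $e_{b,I}$, indexed by $b=\pm1$ and $I\subseteq\mathbb N$, with the following properties for every $h\in H$ and all $T_1,\dots,T_J$ that zoom out from a point $z\in X$.*

1. *For $t\in T_j$, the rule guesses $h(t)$ from $z$, $h(z)$, the sets $T_1,\dots,T_j$, and the values of $h$ on these sets except at $t$. It errs on at most $Z$ points in total.*
2. *The expert $e_{b,I}$ labels $z$ by $b$, and labels $T_j$ as a function of $z,T_1,\dots,T_j$ alone. If $\sum_j|T_j|\le m$, then some expert with $I\subseteq\{1,\dots,m\}$ and $|I|\le Z$ agrees with $h$ on $z$ and on every $T_j$.*

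The proof, in Appendix A, charges the mistakes in each set to the decrease in the value of the game. This requires a weighted version of the density bound for one-inclusion graphs.

## 5. Main Result

**Theorem 6** *Let $H$ be any class on $X\subseteq\mathbb R^d$.*

1. *If $Z(H)<\infty$, there is a single method $f_H$ such that for all $1\le k\le n$,*
$$\sup_{P\in\mathbb P_H}L_n(f_H|_k)\le 3\cdot7^d\,\frac{Z(H)}k .$$
2. *For every method $f$ and all $1\le k\le n$,*
$$\sup_{P\in\mathbb P_H}L_n(f|_k)\ge\frac{\min\{Z(H),\,n-k\}}{16n}.$$

Taking $n=2k$ in part 2, we see that the number of neighbors needed to guarantee error $\varepsilon<1/32$ for all $n\ge k$ is $\Theta_d(Z(H)/\varepsilon)$ whenever $Z(H)\geq 1$.

The proof is in Appendix B. For the upper bound, the method picks a random neighbor $z$ of $x$ and considers a narrow cone with apex $z$ that contains $x$. The sample points in this cone, up to the scale of $x$, are closer to $x$ than $z$ is, so they all belong to the local training set. The method replays a sequential learner along the cone. Different test points that pick the same cone replay the same run, and therefore share one budget of mistakes.

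For the lower bound, a heavy atom at $z$ prevents each test point from seeing anything more than twice as far from $z$ as itself. The i.i.d. problem then reproduces the game of Section 4.

**Corollary 7** *For any admissible $\{k_n\}$, the following are equivalent.*

1. *$Z(H)<\infty$.*
2. *Some method is both uniformly consistent and uniformly localizable on $\mathbb P_H$.*
3. *There are methods $f_n$ with $\sup_{P\in\mathbb P_H}L_n(f_n|_{k_n})\to0$.*

**Proof** On samples of size $n$ we have $f=f|_n$, and $D_n(f|_k,f)\le2L_n(f|_k)+2L_n(f)$. So part 1 of Theorem 6 gives $1\Rightarrow2$. The inequality $L_n(f|_k)\le L_n(f)+\frac12D_n(f|_k,f)$ gives $2\Rightarrow3$. Part 2 of Theorem 6 gives $3\Rightarrow1$. ∎

In particular, a class that can be learned from the nearest 99% of the sample can also be learned from the nearest $\log n$ examples. The exponential factor in Theorem 6 is inherent, as we also show in Appendix B.

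**Proposition 8** *For every $d$ there is a class $H$ with two members, on a finite subset of $\mathbb R^d$, such that for every method $f$ and all $1\le k\le n$,*

$$\sup_{P\in\mathbb P_H}L_n(f|_k)\ge\frac{\min\{e^{d/8},n-k\}}{16n}.$$

Neighbors are often retrieved through an embedding chosen without regard to the class. If learning must succeed for every embedding, we arrive at the condition for online learning.

**Corollary 9** *A class on a countable set satisfies the conditions of Corollary 7 under every injection of that set into $\mathbb R^d$ if and only if its Littlestone dimension is finite.*

**Proof** One direction is (1). If $\mathrm{LD}(H)=\infty$, then for every $N$ there are points $a_1,\dots,a_N$ and functions $h_1,\dots,h_N\in H$ with $h_i(a_j)=+1$ exactly when $j\le i$ (a theorem of Shelah; see Alon et al., 2019). Subsets inherit this property, so we can choose pairwise disjoint such sets of sizes $2^M$, for $M=1,2,\dots$. In each set, a bisection search for $i$ uses each of $a_2,\dots,a_{2^M}$ at exactly one node. Place the sets on disjoint segments of a line, with the nodes of depth $j$ at distances very close to $3^j$ from $a_1$. Place the remaining points elsewhere. Then $Z(H)\ge M$ for every $M$. ∎

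## 6. Arbitrary Distributions

We now drop all assumptions on $P$. The original hope of local learning is to do well even when the target agrees with members of $H$ only on small neighborhoods. For a measurable classifier $g$, let $\delta_{n,k}(g)$ be the probability that no member of $H$ agrees with $g$ at $x$ and at all the points of $S_n[x,k]$. This is zero when $g\in H$.

**Theorem 10** *Let $Z(H)<\infty$ and $k\geq1$, and put $\Lambda=(Z(H)+1)\ln(k+1)$. There is a method $F_k$ such that for every $n\ge k$, every distribution $P$ and every classifier $g$,*

$$L_n(F_k|_k)\le L(g)+\delta_{n,k}(g)+C_d\Big(\frac\Lambda k\Big)^{1/3},\qquad D_n(F_k|_k,F_k)\le C_d\Big(\frac\Lambda k\Big)^{1/3}.$$

*If $H$ is finite, one may instead take $\Lambda=1+\ln|H|$.*

A fourth equivalent condition can therefore be added to Corollary 7: there are methods $f_n$ with

$$\sup_P\big[L_n(f_n|_{k_n})-\inf_{h\in H}L(h)\big]\to0 .$$

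If $H$ contains the two constants, $k_n\to\infty$ and $k_n/n\to0$, then $F_{k_n}|_{k_n}$ is also universally consistent. Indeed $r_{k_n}(x)\to0$ almost surely (Devroye et al., 1996, Lemma 5.1). Hence $\delta_{n,k_n}(g)\to0$ whenever $\{g=1\}$ is a finite union of balls with $P$-null boundaries, and such classifiers approach the Bayes error.

The argument for Theorem 6 does not prove Theorem 10. A bound on the number of mistakes remains true on any subset of a run, but a bound on regret does not, and a test point cannot tell which of its predecessors used its cone. We need an actual partition of the sample into runs, which most points can reconstruct from their own neighborhoods.

An **arrangement** of a finite multiset $U\subset\mathbb R^d$ is a partition into ordered lists called *chains*, each cut into consecutive *batches*. The **$m$-window** of $u\in U$ consists of $u$, the $m-1$ points before it in its chain, and the $m-1$ points after it in its own batch. In both cases we take fewer if fewer exist, and we record the order and the division into batches. Let $U_u$ consist of $u$ and its $k$ nearest other points, including ties.

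**Lemma 11** *For every $k$ there is a randomized rule $\mathcal A$, symmetric in the points, that assigns to each multiset $U$ of $N>k$ points an arrangement with the following properties.*

1. *There are at most $C_dN/k$ chains.*
2. *For each point $z$, the locations other than $z$ that follow it in its chain, grouped by batch, zoom out from $z$.*
3. *Run $\mathcal A$ with the same randomness on $U$ and on each $U_u$. For every $m\ge1$, the expected number of points $u$ whose $m$-windows in $\mathcal A(U)$ and $\mathcal A(U_u)$ differ is at most $C_dNm/k$.*

The lemma is proved in Appendix C and the theorem in Appendix D. We run exponential weights on blocks of $m$ consecutive points of each chain. The regret is of order $\sqrt{\Lambda/m}$ per point, and a fraction of order $m/k$ of the points misidentify their blocks. Balancing these terms gives the cube root. The next result shows that no method avoids this tradeoff.

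**Theorem 12** *Let $H$ consist of the two constant classifiers on the unit disc. There are absolute constants $c>0$ and $k_0$ such that for all $k\ge k_0$, all $n\ge8k$ and every method $f$, some distribution satisfies*

$$L_n(f|_k)\ge\min_{h\in H}L(h)+c\,k^{-1/3}.$$

For this class the minimax excess error of local methods is thus $\Theta(k^{-1/3})$. When $n=8k$, a majority vote over the whole sample has excess error $O(k^{-1/2})$.

The proof, in Appendix E, uses two groups of points with small opposite label biases. A method that competes with the constants must follow the bias of the group that it sees. We add points with fair labels, placed so that each sees only the group biased against its own label. They are too few to be detected and numerous enough to cause the stated loss.

## 7. Concluding Remarks

For a fixed distribution, consistency implies a form of local behavior. Uniformly over distributions, learning and locality are compatible exactly when the zoom dimension is finite. The difference comes from the asymmetry of the neighbor relation. When data are spread over many scales, a point may see the smaller scales and none of the larger ones, so a local learner faces a sequential problem although the sample is i.i.d. The hard distributions in Proposition 2 and Theorem 12 use many scales, and they do not conflict with guarantees proved under regularity assumptions.

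Several questions remain. The two bounds in Theorem 6 match when $k$ is a fixed fraction of $n$, but we have not determined the rate for a given class when $k$ is much smaller than $n$. We do not know the optimal dependence on $Z(H)$ in Theorem 10, or whether its logarithm is needed. Our methods evaluate the game of Section 4 and need not be efficient. Finally, Lemma 11 does not involve labels, which suggests looking for a scale-sensitive zoom dimension for regression.

## Appendix A. Proof of Lemma 5

The value $Z_z(V,\rho)$ is nondecreasing in $V$ and nonincreasing in $\rho$. Suppose that it is finite, and let $T$ be a nonempty finite set of points at distance more than $\rho$ from $z$. For $\sigma\in V|_T$ define the nonnegative integer

$$w(\sigma)=Z_z(V,\rho)-Z_z(V_\sigma,\rho_T).$$

We claim that

$$\mathrm{VC}(\{\sigma:w(\sigma)\le t\})\le t\qquad\text{for all integers }t\ge0.\tag{2}$$

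Otherwise these labelings shatter a set $T'\subseteq T$ of size $t+1$, which the adversary may name. Every reply extends to some $\sigma$ with $w(\sigma)\le t$, and $\rho_{T'}\le\rho_T$. The remaining value is therefore at least $Z_z(V,\rho)-t$. The adversary collects at least $Z_z(V,\rho)+1$ points, a contradiction.

Start at $(H_{z,h(z)},0)$ and update the state with the labelings $h|_{T_1},h|_{T_2},\dots$. The corresponding weights $w_j$ telescope, so

$$\sum_jw_j(h|_{T_j})\le Z.\tag{3}$$

**Part 1.** Join two labelings by an edge if they differ at one point. We show that every $G\subseteq\{\pm1\}^T$ with nonnegative integer weights satisfying (2) spans $e(G)\le\sum_Gw$ edges.

We use induction on $|T|$, the case $T=\emptyset$ being trivial. Delete one coordinate. Let $G'$ be the projection of $G$, with $w'$ the smallest weight of a preimage. Let $G''\subseteq G'$ consist of the labelings with two preimages, with $w''$ the larger of the two weights minus one.

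By (2) with $t=0$ we have $w''\ge0$. The set $\{w'\le t\}$ is a projection of $\{w\le t\}$. A set shattered by $\{w''\le t\}$, together with the deleted coordinate, is shattered by $\{w\le t+1\}$. So both new weights satisfy (2).

There are $|G''|$ edges in the deleted direction. Every other edge projects to an edge of $G'$, and two edges have the same projection only if it is an edge of $G''$. Hence

$$e(G)\le e(G')+e(G'')+|G''|\le\sum_{G'}w'+\sum_{G''}(w''+1)=\sum_Gw .$$

This bound applies to every subset of $V|_T$. By Hall's theorem, we can charge each edge of $V|_T$ to one of its endpoints so that each $\sigma$ is charged at most $w(\sigma)$ times. Fix the lexicographically first such charging.

To guess $h(t)$ for $t\in T_j$, compute the current state from the earlier sets. If only one labeling in $V|_{T_j}$ fits the known labels, follow it. If two fit, they form an edge, and we follow its uncharged endpoint. Every mistake corresponds to an edge charged to $h|_{T_j}$. By (3) there are at most $Z$ mistakes.

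**Part 2.** List the members of $V|_T$ by increasing weight and the subsets of $T$ by increasing size, breaking ties lexicographically. By (2) and Sauer's lemma, matching the two lists gives an injective code $\sigma\mapsto I(\sigma)\subseteq T$ with $|I(\sigma)|\le w(\sigma)$.

Number the points of $T_1,T_2,\dots$ consecutively, in lexicographic order within each set. The expert $e_{b,I}$ starts at $(H_{z,b},0)$. On $T_j$ it outputs the labeling whose code is the set of points of $T_j$ with numbers in $I$, and updates its state with that labeling. If $H_{z,b}$ is empty or no labeling has this code, it outputs $+1$ from then on. The expert with $b=h(z)$ that is given the codes of the labelings $h|_{T_j}$ reproduces $h$, and it has $|I|\le Z$ by (3). ∎

## Appendix B. Proofs of Theorem 6 and Proposition 8

**Upper bound.** Take a maximal set of unit vectors at pairwise distances greater than $1/3$. By comparing volumes, it has at most $7^d$ members. Assign each $v\ne0$ to the first member within $1/3$ of $v/\|v\|$. This partitions $\mathbb R^d\setminus\{0\}$ into cones, within each of which the cosine of any angle is at least $7/9>1/\sqrt2$.

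The *level* of $v$ is the integer $j$ with $2^{j/2}\le\|v\|<2^{(j+1)/2}$. A *sector* is specified by a cone and a level modulo 3, so there are at most $3\cdot7^d$ sectors. Any finite set of points $t$ with $t-z$ in one sector, grouped by level, zooms out from $z$. If $v'$ lies in the sector of $v$ and has no greater level, then $\|v'\|<\sqrt2\|v\|$, and so

$$\|v-v'\|^2\le\|v\|^2+\|v'\|\big(\|v'\|-\sqrt2\|v\|\big)<\|v\|^2.\tag{4}$$

For a sample $S$ consistent with $H$ and an example $(z,b)\in S$, define a guess $\psi(S,(z,b),x)$ as follows. If $x$ occurs in $S$, return its label. Otherwise, measuring from $z$, collect $x$ and the locations in $S$ that lie in the sector of $x$ at no greater level. Group them by level and apply the rule of Lemma 5. Set

$$f_H(S,x)=\frac1{|S|}\sum_{(z,b)\in S}\psi(S,(z,b),x).$$

On empty or inconsistent samples set $f_H=0$.

Fix examples $u_i=(x_i,h(x_i))$ for $i=0,\dots,n$, and let $S^i$ omit $u_i$. For $j\ne i$, let $e_{ij}$ be the indicator that $\psi(S^i,u_j,x_i)\ne h(x_i)$. Points with repeated locations are never misclassified. For fixed $j$, Lemma 5 applied to each sector about $x_j$ therefore gives

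$$\sum_{i\ne j}e_{ij}\le3\cdot7^dZ(H).$$

If $u_j\in S^i[x_i,k]$, then by (4) every example used in $\psi(S^i,u_j,x_i)$ also lies in $S^i[x_i,k]$. So this guess is unchanged by localization. The local set has at least $k$ members, so the loss of $f_H|_k(S^i,x_i)$ is at most $\frac1k\sum_{j\ne i}e_{ij}$. The average over $i$ is at most $3\cdot7^dZ(H)/k$. Exchangeability of the $n+1$ examples proves part 1.

**Lower bound.** Let $M=\min\{Z(H),n-k\}$, which we may assume is positive. Fix $(z,b)$ and a strategy that names exactly $M$ points, shrinking its last set if necessary. Let the opponent use independent fair signs $\sigma_1,\dots,\sigma_M$, and let $t_1,\dots,t_M$ be the resulting points in order. Give each $(t_i,\sigma_i)$ mass $1/(2n)$, and give $(z,b)$ the remaining mass. This random distribution belongs to $\mathbb P_H$. We generate the sample and the test point by drawing indices of atoms independently of $\sigma$.

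Let $A_i$ be the event that the test point is $t_i$, the sample misses $t_i$, and the sample contains at least $k$ copies of $z$. The sample misses $t_i$ with probability at least $1/2$. Given this, the expected number of examples other than $z$ is at most $M/2\le(n-k)/2$. By Markov's inequality, $A_i$ has probability at least $1/(8n)$.

On $A_i$ we have $r_k(t_i)\le\|t_i-z\|$. Points named in rounds after that of $t_i$ are more than $2\|t_i-z\|$ from $z$, so they are outside the local training set. Flipping $\sigma_i$ changes only those later points and the label of $t_i$. It therefore leaves the prediction unchanged, and the mean loss on $A_i$ is $1/2$. The error averaged over $\sigma$ is at least $M/(16n)$, proving part 2.

**Proposition 8.** By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of the vectors in $\{\pm d^{-1/2}\}^d$ have inner product at least $1/2$ with a given one. A greedy choice therefore gives $\lceil e^{d/8}\rceil$ unit vectors $t_i$ at pairwise distances greater than 1.

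Let $z=0$. For $\sigma=\pm1$, let $h_\sigma(z)=1$ and $h_\sigma(t_i)=\sigma$ for all $i$. Use the masses above on $M=\min\{\lceil e^{d/8}\rceil,n-k\}$ of the vectors, with $\sigma$ a fair sign. On $A_i$ the local training set contains only copies of $z$, so the mean loss is again $1/2$. ∎

## Appendix C. Proof of Lemma 11

Put $a=8d$, $a'=20d^2$ and $K=k/(2a+1)^d$. If $K\le1$, it suffices to make each point a chain by itself. So assume $K>1$.

**The grid.** Let $\omega_i$, $i\in\mathbb Z$, be independent and uniform on $\{0,1\}^d$. The *cubes* of side $2^j$ are the sets

$$2^j(v+[0,1)^d)+\sum_{i<j}2^i\omega_i,\qquad v\in\mathbb Z^d.$$

These partitions are nested. Two points at distance $e$ are separated by the cubes of side $\ell$ with probability at most $de/\ell$. In particular, $U$ almost surely lies in one cube. Write $Q^{[r]}$ for the union of the cubes of the same side as $Q$ whose indices differ from its index by at most $r$ in every coordinate. If $Q'\subseteq Q$, then $Q'^{[r]}\subseteq Q^{[r]}$.

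Order cubes of equal side lexicographically. Order two distinct locations by the children that contain them in their smallest common cube, and order coincident points by independent uniform tags. The points in any cube then form an interval of the order.

**The arrangement.** We use the following terms.

* A cube is *heavy* if it contains at least $K$ points.
* A cube $Q$ is *crowded* if $Q^{[a]}$ contains a heavy cube of the same side. The parent of a crowded cube is crowded.
* A *cell* is an uncrowded cube whose parent is crowded.
* Link each heavy cube to its first heavy child, if it has one. The maximal linked sequences are *paths*. They partition the heavy cubes.

If a location has multiplicity at least $K$, its copies form a chain with one batch. Every other point lies in exactly one cell, because sufficiently small cubes containing it are uncrowded and sufficiently large ones are heavy.

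Let $W$ be a cell of side $\ell$ with parent $\widehat W$. Its *base* $Q$ is the first heavy cube of side $2\ell$ in $\widehat W^{[a]}$. The lower corner of $W$ minus that of $Q$ equals $\ell v$ for some $v\in\mathbb Z^d$. The *type* of $W$ is $(v,\log_2\ell\bmod3)$. There are at most $C_d$ types, and a cell is determined by its base and type.

For each path and each type, take the nonempty cells of that type based on that path, in order of increasing size. Their contents, each in the order defined above, are the batches of one chain.

**Proof of part 1.** Given finitely many paths, choose the smallest cube of each path that has one. From the other paths choose cubes of a common, sufficiently small side. The smallest cube of a path has no heavy proper subcube, so the chosen heavy cubes are disjoint. Hence there are at most $N/K$ paths. There are also at most $N/K$ locations of multiplicity at least $K$. Part 1 follows.

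**Proof of part 2.** Let $W,W'$ be cells of the same type, with sides $\ell>\ell'$ and bases $Q\supset Q'$. Then $\ell\ge8\ell'$. Since $Q$ has a heavy child and $W$ is uncrowded, $\|v\|\ge a$. For $x\in W$, $x'\in W'$ and $o\in Q'$, it follows that

$$\|x-o-\ell v\|\le2\sqrt d\,\ell\le\tfrac14\ell\|v\|,\qquad\|x'-o-\ell'v\|\le\tfrac14\ell'\|v\|.\tag{5}$$

Consequently

$$\tfrac{19}{32}\ell\|v\|\le\|x-x'\|\le\tfrac{45}{32}\ell\|v\|.$$

Fix a point $z$ in a chain with at least two batches. The upper bound applies to the distance from $z$ to any point of a later cell of side $\ell$. It also applies within the cell of $z$, whose diameter is $\sqrt d$ times its side. The lower bound applies to all later cells. Since $8\cdot19>2\cdot45$, part 2 follows. It is trivial for a chain with one batch.

We record another consequence of (5). The vectors $x-o$ and $x'-o$ form an angle of at most $2\arcsin\frac14<\pi/3$, and the second is the shorter. Therefore

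$$\|x-x'\|\le\|x-o\|.\tag{6}$$

**Proof of part 3.** Call $u$ *bad* if its two windows differ. Write $U_u=U\cap B$, where $B$ is the closed ball about $u$ that reaches its $k$th neighbor. A cube that is heavy for $U_u$ is heavy for $U$. Copies of a location of multiplicity at least $K$ are never bad.

*Step 1: each cell contains at most $2m$ bad points.* Let $u$ lie in a cell $W$ of side $\ell$. The set $W^{[a]}$ contains fewer than $k$ points, and it contains the ball of radius $\sqrt d\,\ell$ about $u$. Hence $W\subseteq B$. The cube $W$ is also uncrowded for $U_u$, so its points form an interval of the batch of $u$ in $\mathcal A(U_u)$. Thus $u$ is not bad if $W$ has at least $m-1$ points on each side of it.

*Step 2: a second sufficient condition.* Let $Q$ be the base of the cell of $u$. Suppose that a cube $Q_0\subsetneq Q$ on the same path has these two properties:

* $Q^{[a']}\setminus Q_0$ contains fewer than $K$ points of $U$.
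* The $m-1$ points before $u$ in its chain exist, and lie in cells whose bases strictly contain $Q_0$.

We show that $u$ is not bad.

First, $Q_0$ is heavy for $U_u$. This is clear if $Q_0\subseteq B$. Otherwise, since $u\in Q^{[a]}$, the radius of $B$ is at most $\sqrt d(a+1)$ times the side of $Q$. Then $B\subseteq Q^{[a']}$, so more than $k-K\ge K$ points of $U_u$ lie in $Q_0$.

Now consider a cube inside $Q^{[a']}$ whose side is between those of $Q_0$ and $Q$, inclusive. Either it contains $Q_0$ and is heavy for both multisets, or it is disjoint from $Q_0$ and is heavy for neither. In particular, the cubes from $Q_0$ to $Q$ lie on one path for $U_u$ as well.

If $Q_0\subsetneq Q'\subseteq Q$, the cells based at $Q'$ are determined by which cubes in $Q'^{[2a]}\subseteq Q^{[a']}$ are heavy, among those with the side of $Q'$ or half that side. These cells are therefore the same for $U$ and $U_u$. Those with the type of the cell of $u$ lie inside $B$, by Step 1 and by (6) with $o\in U_u\cap Q_0$. So they also have the same contents. This stretch of the chain contains the whole window of $u$, and it is identical in the two arrangements.

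*Step 3: cutting paths into segments.* Only finitely many cubes of a path are bases of nonempty cells. Let $Q^+$ be the largest of these that is not yet in a segment. Suppose that some cube $Q^-\subseteq Q^+$ of the path leaves at least $K$ points in $(Q^+)^{[a']}\setminus Q^-$. Take the largest such $Q^-$, declare the cubes from $Q^-$ to $Q^+$ a *closed segment*, and repeat. If there is no such $Q^-$, the cubes of the path contained in $Q^+$ form its last segment.

Fix a segment and a type. Set aside the two smallest cubes of the segment, as far as they exist. They are the bases of at most one cell of this type, which has at most $2m$ bad points by Step 1.

Consider the points in cells of this type based at the remaining cubes of the segment. Except for the first $m-1$ of them, each has its $m-1$ predecessors in such cells too. For such a point $u$, take the smallest base used by $u$ or these predecessors, and let $Q_0$ be its child on the path. Then $Q_0$ belongs to the segment and is not its smallest cube. Hence $(Q^+)^{[a']}\setminus Q_0$ has fewer than $K$ points, and Step 2 applies.

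There are thus at most $3m$ bad points per segment and type. Each path has at most one segment that is not closed, so it remains to count closed segments.

*Step 4: the expected number of closed segments is at most $C_dN/K$.* Mark each point with probability $1/K$, independently of the other points and of the grid. Call $Q$ *split* if both $Q$ and $Q^{[a']}\setminus Q$ contain marked points.

For a closed segment, the disjoint sets $Q^-$ and $(Q^+)^{[a']}\setminus Q^-$ each hold at least $K$ points. With probability at least $(1-e^{-1})^2>1/3$, they contain marked points $p$ and $p'$ respectively. The largest cube of the segment that omits $p'$ is then split, since it is either $Q^+$ or has $p'$ in its parent. Distinct segments share no cubes. The expected number of closed segments is therefore at most three times the expected number of split cubes.

Now fix the marks, and take a Euclidean minimum spanning tree of the marked locations. Every edge on the tree path between two vertices is no longer than the distance between those vertices. Hence a split cube of side $\ell$ contains exactly one endpoint of some edge of length at most $d(a'+1)\ell$. Over the random grid, the expected number of cubes that an edge of length $e$ serves in this way is at most

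$$\sum_{\ell=2^j\,\ge\, e/(d(a'+1))}\frac{2de}\ell\le4d^2(a'+1).$$

The expected number of edges is at most $N/K$. This proves Step 4, and with Step 3 it proves part 3. ∎

## Appendix D. Proof of Theorem 10

If $\Lambda>k$ there is nothing to prove. Otherwise let $m=\lceil\Lambda^{1/3}k^{2/3}\rceil\le k$. Use the experts of Lemma 5 with $I\subseteq\{1,\dots,m\}$ and $|I|\le Z(H)$. There are at most $2(m+1)^{Z(H)}\le e^\Lambda$ of them. For the statement about finite classes, use the members of $H$ instead.

**The method.** Given $S$ with at least $k$ examples and a point $x$, apply $\mathcal A$ to the points of $S$ together with $x$. For $j\in\{0,\dots,m-1\}$, form the list consisting of the $j$ points before $x$ in its chain, $x$ itself, and the next $m-1-j$ points of its batch. Take fewer where fewer exist.

Let $z$ be the first point of the list. By Lemma 11, the other locations in the list, grouped by batch, zoom out from $z$. So the experts assign labels to the whole list. Run exponential weights along it, and let $p_j$ be the forecast at $x$. Define $F_k(S,x)$ as the mean of $p_j$ over $j$ and over the randomness of $\mathcal A$. Each $p_j$ depends only on the $m$-window of $x$ and the labels preceding $x$ in it.

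**Analysis.** Fix $N=n+1$ examples with multiset of points $U$, and predict each example from the others. We may use the single arrangement $\mathcal A(U)$ for all the predictions of $F_k$, and $\mathcal A(U_u)$ for the prediction of $F_k|_k$ at $u$. The forecasts agree whenever the windows agree. By Lemma 11 and exchangeability,

$$D_n(F_k|_k,F_k)\le C_dm/k.\tag{7}$$

For $s\in\{0,\dots,m-1\}$, cut every chain into blocks just before each position congruent to $s$ modulo $m$. For the point in position $i$, the list with $j=(i-s)\bmod m$ is its block, truncated at the end of its own batch. An expert's labels do not depend on later batches. Hence the forecasts within a block come from one run of exponential weights. Averaging over $s$ is the same as averaging over $j$.

Call $u$ *good* if its two windows agree and $g$ coincides on $U_u$ with a member of $H$. In a block containing a good point, let $u$ be the last one. The part of the block up to $u$ lies in the window of $u$, and hence in $U_u$. By Lemma 5, some expert agrees with $g$ on this part. Our loss there exceeds that of $g$ by at most $\min\{m,\sqrt{m\Lambda/2}\}$. All remaining points of all blocks are not good, and cost at most 1 each.

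There are at most $N/m+C_dN/k$ blocks. For i.i.d. examples, the expected fraction of points that are not good is at most $\delta_{n,k}(g)+C_dm/k$. Therefore

$$L_n(F_k)\le L(g)+\delta_{n,k}(g)+\sqrt{\frac\Lambda{2m}}+C_d\frac mk .$$

Together with (7) and the choice of $m$, this proves the theorem. ∎

## Appendix E. Proof of Theorem 12

Put $\kappa=\lceil k^{1/3}\rceil$, $\varepsilon=1/(16\kappa)$ and $J=\lfloor n/(8k)\rfloor$, so that $8k\le n/J\le16k$. Define the *gain* $G=E[y\,f|_k(S_n,x)]$. The excess error over the better constant is $(|Ey|-G)/2$. It suffices to obtain a contradiction from the assumption

$$|Ey|-G\le\varepsilon/32\quad\text{for all distributions.}\tag{8}$$

We construct random distributions and average all gains over their randomness. There are two parameters, a multiple $M$ of $2\kappa$ and a number $B>1$. We write $o(1)$ for quantities that vanish as $B\to\infty$ and then $M\to\infty$, with $n$ and $k$ fixed, uniformly in $f$ and in all indices. The final values of $M$ and $B$ do not depend on $f$, so the bounded construction may be rescaled into the unit disc.

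**The distributions.** Let $R_t=B^{4Mt}$. Draw $J$ independent *frames*. Frame $j$ has an angle $\theta$ uniform on the circle and an independent origin $o$ uniform on the disc of radius $R_{M+1}$ about $(jR_{M+2},0)$. Each frame has *slots* $t=1,\dots,M$, called *early* if $t\le M/2$ and *late* otherwise. A point in slot $t$ with label $y$ is

$$o+r\,(\cos(\theta+\alpha),\sin(\theta+\alpha)).$$

Here $r$ is uniform on $[R_t,2R_t]$ and, independently, $|\alpha|$ is uniform on $[B^{-t},2B^{-t}]$. The sign of $\alpha$ is positive in early slots and is $-y$ in late slots.

Every slot in use has mass $1/(2MJ)$. The remaining mass is placed at $(0,0)$ with fair labels, where it contributes no gain. We use three distributions.

* Under $P_s$, for $s=\pm1$, all slots are used and their labels have mean $s\varepsilon$. Thus $|Ey|=\varepsilon/2$.
* For $P_0$, divide the late slots into $\kappa$ equal intervals. Let $I=\{\tau+1,\dots,\tau+M/(2\kappa)\}$ be one of them, to be chosen below. Slots in $I$ have fair labels, and later slots are unused. Every slot $t\le\tau$ is used in two copies. Copy $s=\pm1$ has labels of mean $s\varepsilon$ and is translated by $s\gamma\nu$, where $\gamma=R_\tau B^{2M}$ and $\nu=(-\sin\theta,\cos\theta)$. Thus $Ey=0$.

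The *past* of a test point in a late slot $t$ consists of the training examples in earlier slots of its frame. Under $P_0$ we include only one of the two copies: the test point's own if $t\le\tau$, and copy $-y$ if $t\in I$.

**Step 1: a late test point sees only its past.** With probability $1-o(1)$, no training example shares its slot. For large $B$, we claim that every point of the past is then strictly closer to $x$ than every other training point. Other frames and the atom at $(0,0)$ are at distance at least $R_{M+2}/2$, so we may ignore them.

Let $r$ be the radial coordinate of $x$. Under $P_s$, or when $x$ is in a copy, the past is at distance less than $r$. Later slots, and the other copy if present, are at distance greater than $r$.

Now let $t\in I$. Copy $s$ lies within $2R_\tau$ of $o+s\gamma\nu$, and

$$\|x-o-s\gamma\nu\|^2=r^2+\gamma^2-2s\gamma r\sin\alpha .$$

The distances to the two translated origins differ by at least $\gamma|\sin\alpha|\ge R_\tau B^M/2>4R_\tau$. So all of copy $-y$ is closer than all of copy $y$. Both copies are at distances within $2\gamma$ of $r$. An earlier point of $I$ with radial coordinate $r'$ is at distance at most $r-r'/2<r-2\gamma$. Later points of $I$ are at distance greater than $2r$. This proves the claim.

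The size of the past is binomial with mean at least $n/(4J)\ge2k$. By Chernoff's bound it is below $k$ with probability at most $e^{-k/4}$. Let $\varphi$ be the output of $f|_k$ on the past and $x$, with $\varphi=0$ if the past has fewer than $k$ points. Then $f|_k(S_n,x)=\varphi$ except with probability $e^{-k/4}+o(1)$. Below, $\eta$ denotes terms of size $O(e^{-k/4})+o(1)$.

**Step 2: the position of $x$ does not reveal its label.** Fix a frame index $j$ and a late slot $t$. Let $\Pi_{s,y}$ be the joint law of $x$ and its past under $P_s$, given this slot and the label $y$.

Replacing $\theta$ by $\theta+3B^{-t}$ preserves its law, and turns the angular interval of $x$ for $y=+1$ into that for $y=-1$. The angles of the points of the past, given their slots and labels, are uniform on intervals of length at least $B^{1-t}$. Hence $\Pi_{s,+1}$ and $\Pi_{s,-1}$ are within $3n/B$ in total variation.

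Let $p_s=p_s(j,t)$ be the mean of $\varphi$ under $\Pi_{s,+1}$. Its mean under $\Pi_{s,-1}$ is then $p_s+o(1)$. Put $\Delta_s=1-sp_s\ge0$.

**Step 3: the method must follow the bias.** Under $P_s$, the early slots have total mass $1/4$. In them the label is independent of the position and of the sample, so they contribute at most $\varepsilon/4$ to the gain. The conditional gain in a late slot is $s\varepsilon p_s+\eta$. Writing $\overline\Delta_s$ for the average of $\Delta_s$ over all frames and late slots, we get

$$G\le\frac\varepsilon2-\frac\varepsilon4\,\overline\Delta_s+\eta .$$

By (8), $\overline\Delta_s\le1/8+4\eta/\varepsilon$. This is at most $1/4$ when $k\ge k_0$ and $M,B$ are large. We can therefore choose $I$ so that the average of $(\Delta_{+1}+\Delta_{-1})/2$ over all frames and all slots in $I$ is at most $1/4$.

**Step 4: following the bias fails under $P_0$.** Translating an origin $o$ by a vector of length $\gamma$ changes its law by $O(\gamma/R_{M+1})=o(1)$ in total variation. So for a test point with label $y$ in a late slot of copy $s$, the law of $x$ and its past is within $o(1)$ of $\Pi_{s,y}$. As in Step 3, all the copies together contribute at most $\varepsilon+\eta$ to the gain.

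Consider now a test point in $I$ with label $y$, and regard $o-y\gamma\nu$ as the origin of its frame. Given the frame, its slot and its label, a point of $I$ has density proportional to $1/r$ on an annular sector. Both widths of this sector are at least $R_{\tau+1}B^{-M}=\gamma B^M$. Translating the point by $-y\gamma\nu$ therefore changes its law by $O(B^{-M})$, and at most $n+1$ points are involved.

After these changes, the only difference from $\Pi_{-y,y}$ is that the points of the past in $I$ have fair labels, instead of labels of mean $-y\varepsilon$. Their expected number is at most $(n/J)/(4\kappa)\le4k/\kappa$. Each contributes at most $\varepsilon^2$ to the Kullback–Leibler divergence, for a total of at most $k/(64\kappa^3)\le1/64$. By Pinsker's inequality, the law of $x$ and its past is within $1/8+o(1)$ of $\Pi_{-y,y}$. The conditional gain is therefore at most

$$y\,p_{-y}+\tfrac14+\eta=-\tfrac34+\Delta_{-y}+\eta .$$

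By the choice of $I$, the average of this bound is at most $-1/2+\eta$. The slots in $I$ have total mass $1/(4\kappa)=4\varepsilon$. Hence under $P_0$,

$$G\le\varepsilon-2\varepsilon+\eta=-\varepsilon+\eta .$$

Since $Ey=0$, this contradicts (8) for $k\ge k_0$ and large $M,B$. Some distribution therefore has excess error at least $\varepsilon/64\ge k^{-1/3}/2048$. ∎
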